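# The largest spectral gap of a sparse Markov generator with prescribed exit rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectral gap of a reversible Markov generator is at most twice its second smallest exit rate $J_2$. We determine how far a non-reversible generator on $D$ states can exceed this bound. Define $\tau$ by $\sum_i e^{-\tau J_i}=1$. For large $D$ and arbitrary positive exit rates $J_i$, the largest possible gap equals $J_2+(\log D)/\tau$ up to absolute constant factors. Under a regularity condition on the smallest rates and a lower bound on the median rate, it equals $(\log D+\log\log D+O(1))/\tau$. It follows that the largest possible ratio of the gap to $J_2$ is $\log_2(D\log D)+O(1)$. The lower bounds hold on suitably chosen regular directed graphs of any degree $3\le\varphi\le\sqrt D$. For the exit rates of the sparse random ensemble of Nakerst, Denisov and Haque, with $\chi^2_2$ weights and fixed $\varphi\ge3$, the largest possible gap is of order $\log D$ times the smallest exit rate.

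## I. Introduction

A continuous-time Markov chain approaches its steady state at an asymptotic rate given by the spectral gap $\gamma_*$ of its generator. The gap is usually hard to compute, whereas the exit rates $J_1\le\dots\le J_D$ can be read off the diagonal. It is natural to ask how much the exit rates say about the gap.

For random generators [1–3] they appear to say a great deal. Nakerst, Denisov and Haque [1] studied regular directed graphs with independent edge weights. They conjectured, with numerical support, that $\gamma_*\approx J_1$. They derived the corresponding upper bound for symmetric generators from the Courant–Fischer theorem. Their second open question asks for a treatment of general non-symmetric generators.

Breaking detailed balance is known to help relaxation [4], and the gap of a non-reversible chain can exceed its edge expansion by a power of the dimension [5]. The work closest to ours concerns the nonnegative inverse eigenvalue problem. Boyle and Handelman [6] showed that Perron and trace conditions suffice to realize a nonzero spectrum, and they also treated prescribed submatrices. Their theory suggests that $\gamma_*/J_2$ is unbounded, but it does not control the number of states. Laffey's constructive version [7] has a size bound exponential in the number of prescribed eigenvalues. Ellard and Šmigoc [8] characterized the possible diagonals of a nonnegative matrix whose non-Perron eigenvalues have nonpositive real parts. We know of no earlier determination of the largest gap for a given diagonal, even up to constants.

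We show that an elementary trace inequality gives the correct answer. The work lies in the matching constructions, which must use few states, keep every exit rate, and be sparse. They build on the companion-plus-diagonal form used in [8], and on the classical method of placing zeros along a curve to approximate a potential [9].

Section II states the results, and Section III proves the upper bounds. Section IV develops the tools for the constructions, which are applied in Section V. Section VI treats random exit rates, and Section VII is a discussion. The Appendix contains the construction for the second-order term.

## II. Generators with prescribed exit rates

### A. Basic information

A generator $\mathcal K$ is a $D\times D$ matrix with zero row sums whose entry $K_{ij}\ge0$, $i\ne j$, is the rate of the jump $i\to j$. This is the transpose of the convention in [1]. The exit rates $J_i=-K_{ii}$ are positive and labelled in increasing order.

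The gap $\gamma_*$ is the minimum of $-\operatorname{Re}\lambda$ over the eigenvalues that remain after one copy of $0$ is removed. It is continuous in $\mathcal K$ and is the usual gap when $\mathcal K$ is irreducible. If $\mathcal K$ is reversible, then $-\mathcal K$ is similar to a positive semidefinite matrix with the same diagonal. Interlacing with its leading $2\times2$ block gives $\gamma_*\le J_1+J_2$.

Fix the exit rates. Let $\Gamma$ be the supremum of $\gamma_*$ over all generators with these rates. Let $\Gamma_\varphi\le\Gamma$ be the supremum over those whose jumps form a strongly connected graph with exactly $\varphi$ incoming and $\varphi$ outgoing edges at every vertex. Both the graph and the weights may be chosen. Put

$$Z(t)=\sum_{i=1}^D e^{-tJ_i},\qquad Z(\tau)=1,\qquad \ell=\log D,\qquad J_{\rm med}=J_{\lceil D/2\rceil}.$$

The definition of $\tau$ implies $\tau J_{\rm med}\ge\log(D/2)$. Throughout, $D$ is sufficiently large and $3\le\varphi\le\sqrt D$.

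### B. Results

**Theorem 1.** For all $D$ above an absolute constant and all positive exit rates,

$$\frac17\Big(J_2+\frac{\log D}{\tau}\Big)\le\Gamma_\varphi\le\Gamma\le3\Big(J_2+\frac{\log D}{\tau}\Big).$$

If $\tau J_2/\log D\to0$ and $\tau J_{\rm med}/\log D\to\infty$, then both $\Gamma_\varphi$ and $\Gamma$ equal $(1+o(1))(\log D)/\tau$.

**Theorem 2.** Fix $A\ge1$, and suppose that

$$Z(\tau/2)\le A,\qquad \tau J_1\ge1/A,\qquad \tau J_{\rm med}\ge3(\log D)^2. \tag{1}$$

For $D\ge D_0(A)$, both $\tau\Gamma_\varphi$ and $\tau\Gamma$ equal $\log D+\log\log D+O_A(1)$.

The ratio $\gamma_*/J_1$ is unbounded already for two states, so a universal bound has to involve $J_2$.

**Corollary 3.** The supremum of $\gamma_*/J_2$ over all generators on $D$ states is $\log_2(D\log D)+O(1)$. The same holds over irreducible generators on $\varphi$-regular directed graphs.

In the ensemble of [1] with $\chi_2^2$ weights, the exit rates are independent sums of $\varphi$ independent $\chi^2_2$ variables.

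**Corollary 4.** Let the exit rates have this distribution.

(a) For fixed $\varphi\ge3$, the quantity $\tau\Gamma_\varphi-\log D-\log\log D$ is bounded in probability. Moreover $\Gamma_\varphi/(J_1\log D)$ converges in law to $1/\Theta$, where

$$\sum_{i\ge1}\exp\big(-\Theta\,(\xi_i/\xi_1)^{1/\varphi}\big)=1$$

and $\xi_1<\xi_2<\cdots$ is a unit Poisson process.

(b) If $\varphi\to\infty$ and $\varphi=o(\log D)$, then $\Gamma_\varphi/J_1\sim e(\log D)/\varphi$ in probability.

Both statements also hold for $\Gamma$.

## III. Upper bound

In Sections III–V we choose the unit of time so that $\tau=1$. A chain started at $i$ makes no jump before time $t$ with probability $e^{-tJ_i}$. Hence

$$Z(t)\le\operatorname{tr}e^{t\mathcal K}\le1+De^{-\gamma_*t}. \tag{2}$$

Let $S=-Z'(1)=\sum_iJ_ie^{-J_i}$. By convexity, $Z(t)\ge1+S(1-t)$. We may assume $\gamma_*>1$. Taking $t=1-1/\gamma_*$ in (2) gives

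$$\gamma_*\le\log(eD\gamma_*/S). \tag{3}$$

Since $\sum_ie^{-J_i}=1$, we have $S\ge J_1\ge1-e^{-J_1}\ge e^{-J_2}$. Therefore

$$\gamma_*\le J_2+\ell+\log(e\gamma_*). \tag{4}$$

The inequality $\log(e\gamma_*)\le\gamma_*/2+\log2$ now gives $\gamma_*\le3(J_2+\ell)$. Substituting this in (4) gives $\gamma_*\le(1+o(1))\ell$ when $J_2=o(\ell)$. These are the upper bounds in Theorem 1.

Under (1) we have $S\ge1/A$. Then (3) gives $\gamma_*\le\ell+\log\ell+O_A(1)$, the upper bound in Theorem 2.

## IV. Generators with a prescribed spectrum

Fix $0<\gamma\le b\le J_{\rm med}/2$. Call a state *slow* if $J_i<\gamma$, and let $k$ be the number of slow states.

### A. Prescribing the diagonal and the degree

**Lemma 5.** Suppose that a generator $\mathcal Q$ on at most $D/8$ states has the following properties:

- Its gap is at least $\gamma$, and its exit rates are at most $b$.
- Its in- and out-degrees are at most 2, and some state has in-degree 1.
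- It has $k$ distinct states with exit rates at most $J_1,\dots,J_k$, respectively.

Then $\Gamma_\varphi\ge\gamma$.

*Proof.* To each state $u$ of $\mathcal Q$, with exit rate $q_u$, assign two of the $D$ states, $u'$ and $u''$, with $J_{u'}\ge q_u$ and $J_{u''}\ge2b$. Use the slow states as $u'$ for the $k$ distinguished states. Take all others, without repetition, from the states of rate at least $J_{\rm med}$.

Run one copy of $\mathcal Q$ on the states $u'$ and one on the states $u''$. Add jumps $u'\to u''$ at rate $J_{u'}-q_u$ and $u''\to u'$ at rate $J_{u''}-q_u$. With these rates collected in diagonal matrices $\mathcal S'$ and $\mathcal S''$, the generator is

$$\begin{pmatrix}\mathcal Q-\mathcal S'&\mathcal S'\\ \mathcal S''&\mathcal Q-\mathcal S''\end{pmatrix}.$$

It acts as $\mathcal Q$ on vectors $(f,f)$, and as $\mathcal Q-\mathcal S'-\mathcal S''$ on the quotient by these vectors. The diagonal entries of $\mathcal S''$ are at least $b$. By Gershgorin's theorem, the eigenvalues on the quotient have real part at most $-b$.

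At least $3D/4$ states are unused, and none is slow. Arrange them in a directed line that ends with a jump to a state of in-degree at most 2. They contribute eigenvalues $-J_i\le-\gamma$. The resulting generator $\mathcal K$ has the prescribed diagonal, gap at least $\gamma$, and degrees at most 3. Its graph is weakly connected, because $0$ is a simple eigenvalue.

We complete the graph by a standard switching argument. Add edges so that all degrees equal $\varphi$, at first allowing loops and repeated edges. At least $\varphi D/2$ edges are added. Choose a completion with as many distinct non-loop edges as possible, and suppose that an added edge $(u,v)$ is a loop or is repeated.

Since $\varphi D/2>2\varphi(\varphi+1)$, there is an added edge $(x,y)$ such that $x$ is neither $v$ nor an in-neighbour of $v$, and $y$ is neither $u$ nor an out-neighbour of $u$. Replacing the two edges by $(u,y)$ and $(x,v)$ increases the number of distinct non-loop edges, a contradiction. The completion is therefore simple. Being regular and weakly connected, it is strongly connected.

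Let $\mathcal K'$ have the prescribed diagonal and positive rates on exactly these edges. The gap of $(1-\varepsilon)\mathcal K+\varepsilon\mathcal K'$ tends to that of $\mathcal K$ as $\varepsilon\to0$. ∎

If $k\le1$, the lemma applies to the two-state chain with exit rates $\min(J_1,b)$ and $b$. In particular, the choice $\gamma=b=J_2/2$ gives

$$\Gamma_\varphi\ge J_2/2. \tag{5}$$

### B. Paths with a random return

Consider *nodes* $x_1,\dots,x_n\in[0,1)$ and a real polynomial $p(\mu)=(\mu-1)\prod_{j=1}^{n-1}(\mu-\mu_j)$. Define

$$v_m=\sum_{i=1}^nx_i^m-\sum_{j=1}^{n-1}\mu_j^m,\qquad c_j=-\frac1{2\pi i}\oint\frac{p(\mu)\,d\mu}{\prod_{i\le j}(\mu-x_i)}, \tag{6}$$

where the contour surrounds all nodes. Thus $-c_j$ is the divided difference $p[x_1,\dots,x_j]$.

**Lemma 6.** Let $2\le n\le D/24$, $h=\lceil\log_2n\rceil$ and $k\le n_1\le n-h$. Suppose that $b(1-x_i)\le J_i$ for $i\le k$, that $x_i=0$ for $i>n_1$, and that all $|\mu_j|\le1-\gamma/b$. Suppose also that

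1. $1=v_1=\dots=v_h\ge v_{h+1}\ge v_{h+2}\ge\cdots$;
2. $c_j\ge0$ for $j\le n_1$.

Then $\Gamma_\varphi\ge\gamma$.

*Proof.* With $z=1/\mu$,

$$\frac{p(\mu)}{\prod_{i\le n}(\mu-x_i)}=(1-z)\sum_{m\ge0}\alpha_mz^m,\qquad\sum_{m\ge0}\alpha_mz^m=\exp\sum_{m\ge1}\frac{v_mz^m}m.$$

Since $v_m\to0$, all $v_m$ and $\alpha_m$ are nonnegative. The recursion $m\alpha_m=\sum_{i=1}^mv_i\alpha_{m-i}$ gives

$$(m+1)\alpha_{m+1}=v_1\alpha_m+\sum_{i=1}^mv_{i+1}\alpha_{m-i}\le(m+1)\alpha_m.$$

Also $\alpha_0=\dots=\alpha_h=1$. For $j>n_1$, Eq. (6) reads $c_j=\alpha_{n-j}-\alpha_{n-j+1}$. Hence all $c_j$ are nonnegative, and $c_j=0$ for $j>n-h$. Newton's interpolation formula is

$$p(\mu)=\prod_{i\le n}(\mu-x_i)-\sum_{j\le n-h}c_j\prod_{i<j}(\mu-x_i). \tag{7}$$

Since $p(1)=0$, the numbers $w_j=c_j/\prod_{i\ge j}(1-x_i)$ sum to 1.

Build $\mathcal Q$ from a directed path on the states $1,\dots,n-h$, with exit rates $b(1-x_j)$. The path leads to the root of a binary tree with $h$ levels, whose states have exit rate $b$. Each state in the last level jumps back to at most two path states, and each path state receives at most one such edge. Choose the branching probabilities so that a passage through the tree ends at $j$ with probability $w_j$, and delete unreachable tree states. There are $n'<3n$ states in total.

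Every cycle passes through the root. So each nonzero term in the permutation expansion of $\det((\mu-1)I-\mathcal Q/b)$ contains at most one nontrivial cycle. The cycle that returns to $j$ has weight $c_j$. By (7), the determinant is $\mu^{n'-n}p(\mu)$. Thus $\mathcal Q$ has gap at least $\gamma$, and Lemma 5 applies. ∎

### C. Prescribing power sums

**Lemma 7.** Let $e_1,\dots,e_d$ be real, and let $G\ge\max\{1+\log d,\ \sum_m|e_m|/m\}$. There is a conjugation-invariant multiset of at most $6dG$ points in the unit disc whose $m$th power sum is $e_m$ for $1\le m\le d$.

*Proof.* Put $g(z)=\sum_{m\le d}e_mz^m/m$, and let $T$ be the Taylor polynomial of $e^{-g}$ of order $\lceil5dG\rceil$. On $|z|=e^{1/d}$ we have $|g|\le eG$. For $|z|\le1$, Cauchy's estimate gives

$$|T-e^{-g}|\le d\,e^{eG-5G}<e^{-G}\le|e^{-g}|.$$

Hence $T(z)=\prod_j(1-\omega_jz)$ with $|\omega_j|<1$. The relation $\log T=-g+O(z^{d+1})$ gives the power sums. ∎

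## V. The largest gap

### A. Arbitrary exit rates

By (2), the nonzero eigenvalues must contribute at least $Z(t)-1$ to the trace. We choose them to supply the discrete analogue of this amount up to time $1$, and almost nothing afterwards.

**Proposition 8.** Let $b$ be an integer with $\ell/3\le b\le J_{\rm med}/2$. Let $0<\gamma\le0.45\,b$ and $\Lambda=(1-\gamma/b)^{-b}$. If $b^5\Lambda\le D$, then $\Gamma_\varphi\ge\gamma$.

*Proof.* The case $k\le1$ was settled after Lemma 5, so assume $k\ge2$. Note that $e^\gamma\le\Lambda\le e^{0.6b}$. Put

$$\rho_i=1-J_i/b\quad(i\le k),\qquad Z_m=\sum_{i\le k}\rho_i^m,\qquad\theta=(1-\gamma/b)e^{-1/b}.$$

Then $Z_b\le Z(1)=1$. Also $J_1\ge1-e^{-J_1}\ge(k-1)e^{-\gamma}$, so

$$\frac{k}{1-\rho_1}\le2b\Lambda. \tag{8}$$

Set $d=2b^2$. Let $e_m=(Z_m-1)\theta^{-m}$ for $m\le b$, and $e_m=0$ for $b<m\le d$. Since $Z_m\theta^{-m}$ increases with $m$, we have $|e_m|\le\theta^{-b}=e\Lambda$. Lemma 7 with $G=b\Lambda$ provides $n_0\le12b^3\Lambda$ points $\omega_j$. Define

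$$r(\mu)=\prod_j(\mu-\theta\omega_j),\qquad p(\mu)=(\mu-1)\mu^Mr(\mu),\qquad M=\lceil b^4\Lambda\rceil.$$

The degree $n$ of $p$ is at most $3b^4\Lambda\le\min(2^b,D/24)$, so $h\le b$. Take the nodes $\rho_1,\dots,\rho_k,0,\dots,0$ and $n_1=k$. We check the two conditions of Lemma 6.

*Condition 1.* We have $v_m=1$ for $m\le b$, and $v_m=Z_m\le1$ for $b<m\le d$. For $m\ge d$, Eq. (8) and $\rho_1/\theta\ge e^{1/b}$ give

$$v_m-v_{m+1}\ge(1-\rho_1)\rho_1^m-2n_0\theta^m\ge\theta^m\Big(\frac{e^{2b}}{b\Lambda}-24b^3\Lambda\Big)>0.$$

*Condition 2.* For $j\le k$, the mean value theorem for divided differences shows that $-c_j$ is the coefficient of $y^{j-1}$ in $p(\zeta+y)$ for some $\zeta\in[\rho_k,\rho_1]$. The polynomial $r(\zeta+y)$ has nonnegative coefficients, because it is real and monic and its roots have negative real parts.

Write $(\zeta+y)^Mr(\zeta+y)=\sum_iq_iy^i$, with $q_{-1}=0$. Comparing consecutive binomial coefficients gives $q_i\ge\frac{M-k}kq_{i-1}$ for $i\le k$. By (8), $(1-\zeta)(M-k)\ge k$. Therefore

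$$-c_j=q_{j-2}-(1-\zeta)q_{j-1}\le0.\qquad∎$$

*Proof of Theorem 1.* Take $b=\lceil0.45\,\ell\rceil$ and $\gamma=\ell/5$. Since $J_{\rm med}\ge\log(D/2)$, Proposition 8 gives $\Gamma_\varphi\ge\ell/5$. Together with (5), this gives $7\Gamma_\varphi\ge J_2+\ell$.

If $J_{\rm med}/\ell\to\infty$, take $b=\lfloor\min(\ell^2,J_{\rm med}/2)\rfloor$ and $\gamma=(1-\varepsilon)\ell$, with $0<\varepsilon<1$ fixed. Then $\Lambda=D^{1-\varepsilon+o(1)}$, so $\Gamma_\varphi\ge(1-\varepsilon)\ell$. The upper bounds were proved in Section III. ∎

### B. The second-order term

The construction above uses $e^\gamma$ times a power of $b$ states. Under (1), inequality (3) only requires of order $e^\gamma/\gamma$ states. The Appendix shows that this number suffices, which completes the proof of Theorem 2. The eigenvalues are concentrated where they contribute most to the trace, and the path uses a geometric sequence of exit rates.

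*Proof of Corollary 3.* For the upper bound, rescale time so that $J_2=\log2$. Then $Z(t)\ge2^{1-t}\ge1+(1-t)\log2$, and the derivation of (3) applies with $S=\log2$. This gives $\gamma_*\le\ell+\log\ell+O(1)$.

For the lower bound, take $J_1=J_2=1$ and $J_i=D$ for $i\ge3$. Then $\tau=\log2+O(D2^{-D})$, and (1) holds with $A=2$. Theorem 2 gives the claim. ∎

## VI. Random exit rates

We prove Corollary 4. An exit rate $J$ of the ensemble satisfies

$$e^{-x/2}cx^\varphi\le\mathbb P(J\le x)\le cx^\varphi,\qquad c=\frac{1}{2^\varphi\varphi!}. \tag{9}$$

### A. Fixed degree

Put $Y_i=(cD)^{1/\varphi}J_i$. By (9), the point process $\{Y_i\}$ converges to $\{\xi_i^{1/\varphi}\}$. The expected contribution of the points above $y_0$ to $\sum_ie^{-tY_i}$ is at most $\int_{y_0}^\infty te^{-ty}y^\varphi dy$, uniformly in $D$. Hence $Y_1$ and the function $t\mapsto\sum_ie^{-tY_i}$ converge jointly in law, locally uniformly on $(0,\infty)$.

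The limiting function is continuous and decreases strictly from $\infty$ to $0$. Thus $\tau J_1$ converges in law to $\Theta$, while $Z(\tau/2)$ and $\tau D^{-1/\varphi}$ have finite positive limits in law. The median rate tends to a positive constant. So (1) holds with probability arbitrarily close to 1 when $A$ is large, and Theorem 2 gives part (a).

### B. Growing degree

Put $x_0=2\varphi D^{-1/\varphi}=o(\varphi)$. By (9) and Stirling's formula, for fixed $u>0$ the binomial number of rates below $ux_0$ has mean $(eu)^\varphi e^{o(\varphi)}$. Hence $J_1\sim J_2\sim x_0/e$ in probability.

The case $u=1$ gives $\tau\ge(1-o(1))\varphi/x_0$. The matching upper bound follows from Markov's inequality and

$$\mathbb EZ(t)=D(1+2t)^{-\varphi}\le\big(\varphi/(tx_0)\big)^\varphi.$$

Therefore $\tau J_1\sim\tau J_2\sim\varphi/e=o(\ell)$ and $\tau J_{\rm med}\sim\varphi D^{1/\varphi}\gg\ell$. Theorem 1 gives part (b). ∎

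## VII. Discussion

### A. Summary of results

Without detailed balance, the bound $\gamma_*\le2J_2$ survives only with $2$ replaced by $\log_2(D\log D)+O(1)$. Equivalently, a large ratio $\gamma_*/J_2=g$ requires of order $2^g/g$ states, and this many suffice. Sparsity does not improve the bound for any degree $3\le\varphi\le\sqrt D$.

Our generators are finely tuned, and they do not contradict the conjecture of [1] about typical samples. Corollary 4 shows that, for $\chi^2_2$ weights and fixed $\varphi\ge3$, the conjecture cannot follow from the diagonal and the degree alone.

The large gap describes asymptotic decay only. Chains started at the two slowest states remain at total variation distance at least $2e^{-tJ_2}-1$ at time $t$.

### B. Open questions

(1) Lemma 5 adds one edge per state, so our constructions do not cover $\varphi=2$. We also do not know the largest gap when the graph is prescribed along with the diagonal.

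(2) When $\tau J_{\rm med}$ is of order $\log D$, Theorem 1 gives the order of $\Gamma$ but not its leading constant.

(3) We have not treated the horizontal extent of the spectrum. Its relation to the largest exit rate is connected with the Huijsmans–de Pagter problem, recently answered in [10].

## Appendix: Lower bound in Theorem 2

Set $\tau=1$ and

$$L=\lfloor\ell+\log\ell-C_0\rfloor,\quad s=\frac1L,\quad b=L^2,\quad\theta=e^{-s},\quad\gamma=b(1-\theta),\quad W=\frac{e^L}L.$$

Then $L-1\le\gamma\le L$ and $2b\le J_{\rm med}$. All constants depend only on $A$. We fix $C_0$ last, and no other constant depends on it. We will apply Lemma 6 with $n\le CW$.

### 1. The target power sums

Condition (1) gives $k\le Ae^{L/2}$. It also gives $1-e^{-1/A}\le\sum_{i\ge2}e^{-J_i}\le Ae^{-J_2/2}$. Hence $J_2\le C$ and $k\ge2$.

Put $a_1=J_1-s$ and $a_i=J_i$ for $2\le i\le k$. Define

$$\rho_i=1-a_i/b>\theta,\qquad Z_m=\sum_{i\le k}\rho_i^m,\qquad u_m=Z_m-Z_{m+1}.$$

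Since $J_2\le C$, we have $Z_{3L}>1$. For $t=m/b\ge1$ we have $Z_m\le e^{t/L-(t-1)/A}$, so $Z_m<1$ for some $m\le b+CL$.

Fix a smooth nonincreasing function $\chi$ equal to 1 on $(-\infty,0]$ and to 0 on $[1,\infty)$. Put $\chi_m=\chi((m-m_*)/L)$. By continuity, we can choose $m_*\in[2L,b+CL]$ so that $\sum_{m\ge0}u_m(1-\chi_m)=1$. Define

$$\sigma_m=\sum_{j\ge m}u_j\chi_j.$$

The sequence $Z_m-\sigma_m$ is nonincreasing and equals 1 for $m\le2L$. Moreover $\sigma_m=0$ for $m\ge m_1:=m_*+L$.

For $m\ge3b/4$, condition (1) gives $Z_m\le C$ and $u_m\le C/b$. Both $Z_m\theta^{-m}$ and $u_m\theta^{-m}$ increase with $m$. Splitting the sums at $3b/4$, we obtain

$$\sum_{m\le m_1}u_m\theta^{-m}\le CW,\qquad\sum_{m\ge1}\frac{\sigma_m\theta^{-m}}m\le Ce^{3L/4}\log b+\frac{CL}b\sum_{j\le m_1}u_j\theta^{-j}\le\frac{CW}L. \tag{A1}$$

Since $\sigma_m\le k$, we also have

$$\sum_{m\ge1}\frac{\sigma_m\theta^{-m/4}}m\le Cke^{L/4}\log b\le e^{4L/5}. \tag{A2}$$

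Let $\Sigma(z)=\sum_{m\ge1}\sigma_mz^m$. The coefficients of $(1-z)^4\Sigma(z)$ up to order four are $O(k)$. The others are, up to sign, third differences of $u_m\chi_m$. These are at most $Cs^3u_m$ in modulus, because $1-\rho_i\le s$, and they vanish for $m\ge m_1$. By (A1),

$$|\Sigma(z)|\le\frac{CWs^3}{|1-z|^4}\qquad\text{for }|z|=e^s. \tag{A3}$$

### 2. The eigenvalues

Consider the Poisson kernel

$$P_s(\psi)=\frac{\sinh s}{\cosh s-\cos\psi}=\sum_{m\in\mathbb Z}e^{-s|m|}e^{im\psi}.$$

Define $s'$ by $\sinh s'=2\sinh s$, and put $\kappa=e^{-s'}$. Then $s'\le2s$, $s'=2s+O(s^3)$, and

$$2P_s-P_{s'}=\frac{2\sinh s\,(\cosh s'-\cosh s)}{(\cosh s-\cos\psi)(\cosh s'-\cos\psi)}\ge\frac{s^3}{C|1-e^{s+i\psi}|^4}.$$

By (A3), there is an integer $N\le CW$ such that

$$d\nu=\Big[N(2P_s-P_{s'})+2\operatorname{Re}\Sigma(e^{s+i\psi})\Big]\frac{d\psi}{2\pi}$$

has a strictly positive density on $[-\pi,\pi]$. This density is even and at most $Ce^L$. The measure has mass $N$, and for $m\ge1$

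$$\int e^{im\psi}d\nu=N(2\theta^m-\kappa^m)+\sigma_m\theta^{-m}. \tag{A4}$$

Define $\psi_1,\dots,\psi_N$ by $\nu([-\pi,\psi_j])=j-\frac12$. These points are symmetric about 0. For continuous $g$ of bounded variation, integration by parts gives Koksma's inequality

$$\Big|\sum_jg(\psi_j)-\int g\,d\nu\Big|\le\tfrac12\operatorname{Var}g. \tag{A5}$$

In particular, $\sum_je^{im\psi_j}$ differs from (A4) by at most $2m$. Lemma 7, with $d=4b$ and $G=2d$, provides $n_0\le CL^4$ points $\omega_j$ whose power sums correct this error exactly for $m\le d$. Put

$$r(\mu)=\prod_j(\mu-\theta\omega_j),\qquad R(\mu)=\frac{(\mu-\theta\kappa)^N\prod_{j=1}^N(\mu-\theta e^{i\psi_j})}{(\mu-\theta^2)^{2N}}.$$

### 3. The size of $R$

Let $V(\mu)=e^{4L/5}$ for $|\mu|\ge\theta^{1/4}$, and $V(\mu)=CW/L$ otherwise. We claim that

$$\log|R(\mu)|\le CL+V(\mu)+\frac{CNs^3}{|\mu-\theta^2|^3}\mathbf 1_{|\mu|<\theta},\qquad\log R(\rho_1)\ge-CL-e^{4L/5}. \tag{A6}$$

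Apply (A5) to $g(\psi)=\log\max\{|\mu-\theta e^{i\psi}|,e^{-2L}\}$. Its variation is at most $CL$, and the truncation changes its integral by at most $Ce^{-L}$. Thus replacing the points $\psi_j$ by $\nu$ costs at most $CL$ in an upper bound for $\log|R|$. At $\mu=\rho_1$ there is no truncation, and the estimate is two-sided.

Write $w=\mu/\theta$. Expanding the logarithm in a Fourier series shows that the $\Sigma$ part of $\nu$ contributes at most

$$\sum_m\frac{\sigma_m\theta^{-m}}m\min(|w|,|w|^{-1})^m$$

in absolute value. By (A1) and (A2), this is at most $V(\mu)$.

By the Poisson formula, the remaining terms cancel for $|w|\ge1$. For $|w|<1$ they equal $N(2G_\theta-G_\kappa)$, where

$$G_a(w)=\log\left|\frac{1-aw}{w-a}\right|=\log\left|\frac{T+\beta_a}{T-\beta_a}\right|\ge0,\qquad T=\frac{1-w}{1+w},\quad\beta_a=\frac{1-a}{1+a}.$$

If $|w-\theta|<5s$, then $2G_\theta-G_\kappa\le2\log(7s/|w-\theta|)\le Cs^3/|w-\theta|^3$.

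Otherwise $|T|\ge\frac25|w-\theta|\ge2s\ge2\beta_\kappa$, and we can expand in $1/T$:

$$2G_\theta-G_\kappa=(4\beta_\theta-2\beta_\kappa)\operatorname{Re}\frac1T+O\Big(\frac{s^3}{|T|^3}\Big).$$

Since $2\beta_\theta-\beta_\kappa=O(s^3)$ and $|w-\theta|\le2$, this is again at most $Cs^3/|w-\theta|^3$. This proves (A6).

### 4. The nodes

We have $\rho_1-\rho_2\ge L^{-3}$. Put $\eta=\rho_1-\frac12L^{-3}$. Choose radii

$$\eta-\theta^2=t_0<t_1<\dots<t_q=\eta$$

with successive ratios in $[2,4]$, and put $y_l=\eta-t_l$. Then $t_l\ge2^ls$, $y_0=\theta^2$ and $y_q=0$. For large constants $C_1,C_2$, set

$$M_0=2N,\qquad M_{l+1}=\lceil C_1N2^{-l/2}\rceil\quad(0\le l<q),\qquad M=\lceil C_2W\rceil,$$

and define the real monic polynomial

$$p(\mu)=(\mu-1)\,\mu^M\,r(\mu)\,R(\mu)\prod_{l=0}^q(\mu-y_l)^{M_l}.$$

Its degree is $n\le CW$. Its roots other than 1 have modulus at most $\theta=1-\gamma/b$.

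The nodes are $\rho_1,\dots,\rho_k$, then blocks of $M_l$ copies of $y_l$ for $l=0,\dots,q$, and finally $M+1+n_0-k$ further zeros. Let $n_1$ be the last index of block $q-1$. For large $D$ we have $h\le2L$ and $n_1\le n-h$.

By (A4) and the correction $r$, we have $v_m=Z_m-\sigma_m$ for $m\le d$. For $m\ge d$, the bounds $\rho_1/\theta\ge e^{s/2}$ and $1-\rho_1\ge1/(2Ab)$ give

$$v_m-v_{m+1}\ge\theta^m\Big(\frac{e^{2L}}{2Ab}-2(4N+n_0)\Big)>0.$$

So condition 1 of Lemma 6 holds.

### 5. Positivity of the return rates

Fix $j\le n_1$. Let $l<q$ be the block that contains $j$, with $l=0$ if $j\le k$. The integrand in (6) is $F(\mu)/(\mu-\rho_1)$, where

$$F(\mu)=\mu^M R(\mu)F_1(\mu)F_2(\mu),\qquad F_1(\mu)=\frac{(\mu-1)r(\mu)}{\prod_{2\le i\le\min(j,k)}(\mu-\rho_i)}.$$

Here $F_2$ is the product of $\mu-x_i$ over the nodes with $i>j$ in blocks $0,\dots,q$. Note that $F(\rho_1)<0$.

Let $\mathcal C$ be the circle with centre $y_l$ and radius $t_l$. It passes through $\eta$, encloses every pole of $F$, and leaves $\rho_1$ outside. Hence

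$$-c_j=F(\rho_1)+\frac1{2\pi i}\oint_{\mathcal C}\frac{F(\mu)}{\mu-\rho_1}\,d\mu. \tag{A7}$$

We compare each factor of $F$ on $\mathcal C$ with its value at $\rho_1$.

For $2\le i\le k$ we have $|\mu-\rho_i|\ge\eta-\rho_i\ge(\rho_1-\rho_i)/2$. Each linear factor in the numerator of $F_1$ grows by a factor of at most $Cb$. Thus

$$\log|F_1(\mu)/F_1(\rho_1)|\le C(k+n_0)\log L=o(e^{4L/5}).$$

For $F_2$, put $\delta=\eta-\operatorname{Re}\mu\ge0$. On $\mathcal C$,

$$|\mu-y_{l'}|^2=t_{l'}^2-2\delta(t_{l'}-t_l). \tag{A8}$$

Only blocks $l'\ge l$ occur in $F_2$. So no factor of $F_2$ exceeds in modulus its value at $\rho_1$.

If $|\mu|<\theta$, then $\delta\ge s/2$. Equation (A8) with $l'=0$ gives $|\mu-\theta^2|^2\ge st_l$. The last term of the upper bound in (A6) is therefore at most

$$CN(s/t_l)^{3/2}\le CN2^{-l/2}s/t_l.$$

The whole of block $l+1$ occurs in $F_2$. By (A8), it contributes at most $-M_{l+1}s/(16t_l)$ to $\log|F_2(\mu)/F_2(\rho_1)|$. For $C_1$ large, this outweighs that term.

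We conclude that everywhere on $\mathcal C$,

$$\log\left|\frac{F(\mu)}{F(\rho_1)}\right|\le2e^{4L/5}+V(\mu)+M\log\frac{|\mu|}{\rho_1}.$$

If $|\mu|\ge\theta^{1/4}$, we use $|\mu|\le\eta$ to bound the right side by $3e^{4L/5}-M/(2L^3)$. If $|\mu|<\theta^{1/4}$, it is at most $2e^{4L/5}+CW/L-M/(5L)$. For $C_2$ and $D$ large, both bounds are below $-L$.

The integral term in (A7) therefore has modulus at most $2L^3e^{-L}|F(\rho_1)|<|F(\rho_1)|$. Hence $c_j>0$, which is condition 2 of Lemma 6.

Finally, $W\le2e^{-C_0}D$, so a large enough $C_0$ ensures $n\le D/24$. Lemma 6 gives

$$\Gamma_\varphi\ge\gamma\ge\log D+\log\log D-C_0-2.\qquad∎$$
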